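\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\qu}{\overline{q}}
\newcommand{\ql}{\underline{q}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}

\title{Policy Optimization in Adversarial MDPs:\\ A Short Analysis via Inverse Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{luo} showed that policy optimization with dilated bonuses has $\otil(H^2S\sqrt{AT})$ regret, with high probability, in tabular MDPs with adversarial losses, bandit feedback and unknown transition. We give a short proof for the same algorithm with the same parameters. One calculation shows that the inverse probability of each action, discounted by a Bellman residual, is a supermartingale. This replaces the regret decomposition and its separate concentration arguments. One backward recursion then replaces the second-order expansion previously used to control the occupancy bounds. The only result we import is the empirical Bernstein inequality, and the proof also covers adaptive adversaries. We make explicit an additive term that the original statement suppresses, show that this algorithm needs such a term, and remove it by a small change to the estimator.
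\end{abstract}

\section{Introduction}

Policy optimization learns a Markov Decision Process (MDP) by running a bandit algorithm at each state. The main tabular result of \citet[Theorem~4.1]{luo} is that these local updates, with suitable bonuses, achieve $\otil(H^2S\sqrt{AT}+H^4)$ regret against adversarial losses under bandit feedback. Here $S$, $A$, $H$ and $T$ count states, actions, steps and episodes.

The original proof has many parts. The performance difference lemma and a lemma on dilated bonuses reduce the regret to two bias terms and an exponential-weights term. Each of the three needs its own concentration argument. What is left is the total gap between the upper and lower occupancy bounds. This is handed to \citet[Lemma~4]{jin}, whose proof expands the occupancy error twice and estimates cross terms over pairs of layers.

We give a proof that needs neither the decomposition nor the expansion.
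\begin{itemize}
\item First, we bound the conditional mean of the ratio $\pi_t(a|x)/\pi_{t+1}(a|x)$. Markov's inequality then yields a high-probability regret bound directly. We use no regret bound for exponential weights and no concentration inequality for the loss estimators. The comparator enters only in the last line, so the losses may be adaptive. (Sections~\ref{sec:key} and~\ref{sec:tab})

\item Second, we treat the total occupancy gap as a function of the starting state. This function satisfies a dilated Bellman inequality, and unrolling it once bounds the gap. Together the two steps prove the theorem. (Section~\ref{sec:tab})

\item Finally, we account for lower-order terms. The printed bound inherits from \citet{jin} the convention of dropping additive terms that are polylogarithmic in $T$. We display such a term, $\otil(HS^3A)$, and show that without the convention the printed bound is false for this algorithm. For a truncated estimator, our proof gives the printed bound with nothing dropped. (Section~\ref{sec:add})
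\end{itemize}
The proof of the theorem is contained in Appendices~\ref{app:aux}--\ref{app:tab} and does not depend on the last item. We do not treat the function approximation results of \citet{luo}.

\paragraph{Related work.}
The closest earlier simplification is due to \citet{dapo} and is also used by \citet{agg}. It changes the algorithm by removing the dilation, and keeps the split into bias and regret terms. \citet{li} use regularized $Q$-functions to obtain the better bound $\otil(HS\sqrt{AT}+S^3A)$. Their analysis has two bias terms, a penalty term and a stability term, and it relies on a version of the lemma of \citet{jin}. Their penalty bound telescopes $\ln(\pi_{t+1}/\pi_t)$ against a Bellman equation for the \emph{estimated} losses, and is the nearest relative of our Lemma~\ref{lem:key}. Taking the mean of the inverse ratio, with no logarithm, lets us work with the true losses instead. Other recent algorithms achieve $\sqrt S$ dependence \citep{kulkarni,levy}. They evaluate a policy over many episodes, and must also control how the policies drift in the meantime. Our aim is a simpler proof, and we do not improve these rates.

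Several of our ingredients are borrowed. That implicit exploration controls exponential moments is the insight of \citet{neu}. Absorbing a Bernstein error into a factor close to one in a Bellman recursion is a device used for value functions by \citet{azar}. The truncation in Section~\ref{sec:add} follows the known-state idea of R-max \citep{rmax}, which \citet{levy} also use.

\section{Problem Setting}

The state space $X$ is a disjoint union of nonempty layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$, and the action set is $\calA$. Let $S=|X|>H$ and $A=|\calA|$. For $x\in X_h$ with $h<H$, the unknown transition $P(\cdot|x,a)$ is a distribution on $X_{h+1}$. For any kernel $K$ between consecutive layers, write $Kf(x,a)=\sum_{y\in X_{h+1}}K(y|x,a)f(y)$. All other sums over states omit $x_H$.

Before episode $t$, an adversary picks $\ell_t:X\times\calA\to[0,1]$, possibly as a function of the earlier episodes. The learner runs a policy $\pi_t$ from $x_0$ and sees only its trajectory $(x_{t,h},a_{t,h})_{h<H}$ and the losses on it. The values of a policy $\pi$ are given by $V_t^\pi(x_H)=0$, $Q_t^\pi=\ell_t+PV_t^\pi$ and $V_t^\pi(x)=\sum_a\pi(a|x)Q_t^\pi(x,a)$. We omit the superscript when $\pi=\pi_t$. The regret is
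\[
\Reg=\sum_{t=1}^TV_t(x_0)-\min_\pi\sum_{t=1}^TV_t^\pi(x_0).
\]

\paragraph{Occupancy measures.}
Let $q_t^{\Ph}(z|x)$ be the probability that $\pi_t$, started at $x$ under transition $\Ph$, visits $z$. Put $q_t^{\Ph}(z)=q_t^{\Ph}(z|x_0)$ and $q_t^{\Ph}(z,a)=q_t^{\Ph}(z)\pi_t(a|z)$. We omit the superscript when $\Ph=P$.

\paragraph{Other notations.}
Fix $\delta\in(0,1)$ and let $\iota=\ln(TSA/\delta)\geq\ln2$. The expectation $\E_t$ is conditional on the first $t-1$ episodes and on $\ell_1,\dots,\ell_t$. Quantities determined by this information are called \emph{predictable}. The notation $\order$ hides only absolute constants, and $\otil$ also hides powers of $\iota$.

\section{Inverse Probabilities as Supermartingales}\label{sec:key}

Suppose that we lower the learner's value by a bonus $U_t:X\to\mathbb R$ with $U_t(x_H)=0$. Denote the lowered value and its Bellman residual by
\[
F_t=V_t-U_t,\qquad \Delta_t(x,a)=\ell_t(x,a)+PF_t(x,a)-F_t(x).
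\]
Along a trajectory of any policy $\pi$, the residuals telescope in expectation to $V_t^\pi(x_0)-F_t(x_0)$. To bound the regret by roughly $\sum_tU_t(x_0)$, it is therefore enough that $\sum_t\Delta_t(x,a)$ is not very negative at any pair.

A negative residual says that the action is better than the learner's current play, so its probability ought to rise. A probability cannot rise above one, which limits how much negative residual can accumulate. The useful way to express the rise is
\begin{equation}\label{eq:drift}
\E_t\left[\frac{\pi_t(a|x)}{\pi_{t+1}(a|x)}\right]\le e^{\eta\Delta_t(x,a)}\qquad\text{for all }x\ne x_H\text{ and }a\in\calA,
\end{equation}
since this is already a bound on an exponential moment.

\begin{lemma}\label{lem:key}
Let $\eta>0$, let $\pi_1$ be uniform, and let every $\pi_t$ have full support. Suppose that $U_t$ is predictable and that \eqref{eq:drift} holds on a predictable event $E_t$. Then with probability at least $1-\delta$, if $E_1,\dots,E_T$ all occur,
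\[
\Reg\le\frac{2H\iota}{\eta}+\sum_{t=1}^TU_t(x_0).
\]
\end{lemma}

The proof is one application of Markov's inequality per pair (Appendix~\ref{app:key}).

\section{The Tabular Case}\label{sec:tab}

\paragraph{Algorithm design.}
We restate Algorithm~1 of \citet{luo}. Its parameters are
\[
\eta=\min\left\{\frac1{24H^3},\frac1{\sqrt{SAHT}}\right\},\qquad\gamma=2\eta H.
\]
Episodes are grouped into epochs. Let $N_t(x,a)$ and $N_t(x,a,y)$ count the visits and transitions made before the epoch containing $t$, and let $n_t=\max\{1,N_t\}$. The epoch ends after the first episode in which the total visit count of some pair reaches $\max\{1,2N_t(x,a)\}$. Define
\[
\Pb_t(y|x,a)=\frac{N_t(x,a,y)}{n_t(x,a)},\qquad
\conf_t(y|x,a)=4\sqrt{\frac{\Pb_t(y|x,a)\,\iota}{n_t(x,a)}}+\frac{28\iota}{3n_t(x,a)}.
\]
The confidence set $\calP_t$ consists of the transitions $\Ph$ with $|\Ph-\Pb_t|\le\conf_t$ entrywise. Let $\qu_t(x,a)$ and $\ql_t(x,a)$ be the maximum and minimum of $q_t^{\Ph}(x,a)$ over $\calP_t$. Let $\ind_t(x,a)$ indicate a visit to $(x,a)$ in episode $t$. The learner plays
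\[
\pi_t(a|x)\propto\exp\Big(-\eta\sum_{\tau<t}\big(\Qh_\tau(x,a)-B_\tau(x,a)\big)\Big),
\]
where $U_t(x_H)=0$ and, for $x\in X_h$ with $h<H$,
\begin{align*}
\Qh_t(x,a)&=\frac{\ind_t(x,a)\sum_{i=h}^{H-1}\ell_t(x_{t,i},a_{t,i})}{\qu_t(x,a)+\gamma},
&b_t(x)&=H\sum_a\pi_t(a|x)\frac{3\gamma+\qu_t(x,a)-\ql_t(x,a)}{\qu_t(x,a)+\gamma},\\
B_t(x,a)&=b_t(x)+\max_{\Ph\in\calP_t}\Ph U_t(x,a),
&U_t(x)&=\Big(1+\frac1H\Big)\sum_a\pi_t(a|x)B_t(x,a).
\end{align*}
The second line is the dilated Bellman equation of \citet{luo}, written in two steps. Note that $\pi_t$, $\calP_t$, $b_t$, $B_t$ and $U_t$ are predictable.

\paragraph{Regret analysis.}
The following is Theorem~4.1 of \citet{luo}, with its suppressed term written out and with adaptive losses allowed.

\begin{theorem}\label{thm:main}
With probability at least $1-5\delta$, the algorithm above satisfies
\[
\Reg=\order\big(H^2S\sqrt{AT}\,\iota+H^4\iota+HS^3A\,\iota^2\big).
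\]
\end{theorem}

The proof, in Appendix~\ref{app:tab}, has two steps.
\begin{itemize}
\item Inequality \eqref{eq:drift} holds whenever $P\in\calP_t$ (Lemma~\ref{lem:drift}). This follows from $e^z\le1+z+z^2$ and the mean of $\Qh_t$.
\item The bonus $U_t(x_0)$ is $\order(\gamma HSA+HW_t(x_0))$, where
\begin{equation}\label{eq:W}
W_t(x)=\sum_z\max_{\Ph\in\calP_t}\big|q_t^{\Ph}(z|x)-q_t(z|x)\big|.
\end{equation}
A backward recursion in $x$ bounds $\sum_tW_t(x_0)$ (Lemma~\ref{lem:width}).
\end{itemize}

\section{The Additive Term}\label{sec:add}

The last term of Theorem~\ref{thm:main} is also present in the original proof. That proof multiplies the bound of \citet[Lemma~4]{jin} by $H$, and that bound omits a term of order $S^3A\iota^2$; see \citet{li} for the explicit form. In fact, no analysis of this algorithm can do with $H^4$ alone.

\begin{proposition}\label{prop:lower}
Fix $\delta$. There are instances with $H=4$, $A=2$, $S\to\infty$ and $T=\Theta(S^{7/3})$ on which the algorithm of Section~\ref{sec:tab} has $\Reg\ge T/4$ with probability tending to one. On these instances, $H^2S\sqrt{AT}+H^4=\order(S^{13/6})$.
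\end{proposition}

The cause is that barely sampled pairs can inflate $\qu_t$ at every later state at once. A truncation prevents this.

\paragraph{A truncated estimator.}
Call $(x,a)$ \emph{known} in episode $t$ if $n_t(x,a)\ge70HS\iota$. Let $\Ph^\circ$ be $\Ph$ with the rows of unknown pairs set to zero. Thus $q_t^{\Ph^\circ}(z|x)$ is the probability of reaching $z$ from $x$ through known pairs only. The \emph{truncated algorithm} takes $\qu_t$ and $\ql_t$ to be the extremes of $q_t^{\Ph^\circ}$ over $\Ph\in\calP_t$. In $\Qh_t$, it counts a visit only if all earlier pairs of that episode are known. The counters, the set $\calP_t$ and all other formulas stay the same.

\begin{theorem}\label{thm:trunc}
For all $S,A,H,T$, with probability at least $1-5\delta$, the truncated algorithm satisfies $\Reg=\order(H^2S\sqrt{AT}\,\iota)$.
\end{theorem}

Both results are proved in Appendix~\ref{app:add}.

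\section{Conclusions and Future Directions}

The tabular guarantee for dilated bonuses follows from a one-step inequality for $1/\pi_t$ and a backward recursion for the occupancy gap. The recursion holds for any predictable sequence of policies, so it can also be used with other algorithms built on these confidence sets. A natural question is whether \eqref{eq:drift} has an analogue under linear function approximation, where the estimators can be negative.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

The two facts below are standard (cf.\ \citealp{jin}). We include their proofs for completeness.

\begin{lemma}\label{lem:conf}
With probability at least $1-4\delta/T$, we have $P\in\calP_t$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $\bar p$ be the mean of $n\ge2$ independent Bernoulli$(p)$ variables. The empirical Bernstein inequality \citep[Theorem~4]{mp}, applied to both tails, states that with probability at least $1-4e^{-s}$,
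\[
|p-\bar p|\le\sqrt{\frac{2\bar p(1-\bar p)s}{n-1}}+\frac{7s}{3(n-1)}.
\]
For $s=2\iota$, the right side is at most $4\sqrt{\bar p\iota/n}+28\iota/(3n)$. Draw the successors of each pair in advance as an i.i.d.\ sequence, and take a union bound over the at most $S^2AT$ choices of $(x,a,y,n)$. Rows with $n_t=1$ are unconstrained, because $\conf_t\ge1$ there.
\end{proof}

\begin{lemma}\label{lem:count}
Let $R_t=\sum_{x,a}q_t(x,a)/n_t(x,a)$. With probability at least $1-\delta$, $\sum_tR_t=\order(SA\iota)$.
\end{lemma}

\begin{proof}
Fix a pair and let $Y_t=\ind_t(x,a)/n_t(x,a)\in[0,1]$. At the $j$-th visit, the epoch rule gives $n_t(x,a)\ge j/2$, so $\sum_tY_t\le2(1+\ln T)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E_te^{-Y_t}\le e^{-\E_tY_t/2}$. Hence $\exp\sum_t(\E_tY_t/2-Y_t)$ has mean at most one. By Markov's inequality, $\sum_t\E_tY_t\le2\sum_tY_t+2\iota=\order(\iota)$ with probability at least $1-\delta/(SA)$. Now sum over the pairs.
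\end{proof}

\section{Proofs Omitted in Section~\ref{sec:key}}\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For each pair $(x,a)$, inequality \eqref{eq:drift} says that
\[
M_t=\frac1{A\,\pi_t(a|x)}\prod_{\tau<t}\ind\{E_\tau\}\,e^{-\eta\Delta_\tau(x,a)}
\]
is a nonnegative supermartingale with $M_1=1$. By Markov's inequality, with probability at least $1-\delta$ we have $M_{T+1}\le SA/\delta$ for all pairs. If every $E_t$ also occurs, then $\pi_{T+1}\le1$ gives
\[
-\sum_t\Delta_t(x,a)\le\frac{\ln(SA^2/\delta)}{\eta}\le\frac{2\iota}\eta\qquad\text{for all }(x,a).
\]
Fix such an outcome and any policy $\pi$. Sum this inequality over the $H$ steps of a fresh trajectory of $\pi$ and average over that trajectory. The left side telescopes to $\sum_t\big(V_t(x_0)-U_t(x_0)-V_t^\pi(x_0)\big)$, and the right side becomes $2H\iota/\eta$.
\end{proof}

\section{Details Omitted in Section~\ref{sec:tab}}\label{app:tab}

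\begin{lemma}\label{lem:drift}
If $P\in\calP_t$, then \eqref{eq:drift} holds.
\end{lemma}

\begin{proof}
Fix a pair $(x,a^\star)$ and drop $t$ and $x$ from the notation. Since $0\le b\le3H$ at every state, we have $0\le B\le3eH^2$. With $r(a)=\gamma/(\qu(a)+\gamma)\le1$, the choice of $\eta$ and $\gamma$ gives
\begin{equation}\label{eq:range}
0\le2\eta B(a)\le1/H,\qquad0\le2\eta\Qh(a)\le r(a).
\end{equation}
By the update rule,
\[
\frac{\pi_t(a^\star|x)}{\pi_{t+1}(a^\star|x)}=e^{-\eta B(a^\star)}\sum_a\pi(a)e^{z_a},
\qquad z_a=\eta\big(\Qh(a^\star)-\Qh(a)+B(a)\big)\le1.
\]
We have $e^z\le1+z+z^2$ for $z\le1$, and $z_a^2\le2\eta^2\big(\Qh(a^\star)^2+\Qh(a)^2+B(a)^2\big)$ because $\Qh\ge0$. So \eqref{eq:range} yields
\begin{equation}\label{eq:lin}
e^{z_a}\le1+\eta\Big[(1+r(a^\star))\Qh(a^\star)-(1-r(a))\Qh(a)+\big(1+\tfrac1H\big)B(a)\Big].
\end{equation}
By the Markov property, $\E_t\Qh=qQ/(\qu+\gamma)$ at every action. Since $\ql\le q\le\qu$ and $0\le Q\le H$,
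\[
(1+r)\,\E_t\Qh\le(1+r)(1-r)Q\le Q,
\qquad
(1-r)\,\E_t\Qh\ge\E_t\Qh-rH\ge Q-H\,\frac{2\gamma+\qu-\ql}{\qu+\gamma}.
\]
Take the expectation of \eqref{eq:lin}, average over $a\sim\pi$, and use $1+u\le e^u$:
\[
\E_t\left[\frac{\pi_t(a^\star|x)}{\pi_{t+1}(a^\star|x)}\right]
\le\exp\Big(\eta\big[Q(a^\star)-V+b+U-B(a^\star)\big]\Big).
\]
Finally, $Q(a^\star)=\ell(a^\star)+PV(a^\star)$, and $B(a^\star)\ge b+PU(a^\star)$ because $P\in\calP_t$. The bracket is therefore at most $\Delta_t(x,a^\star)$.
\end{proof}

Next we bound the gap $W_t$ defined in \eqref{eq:W}.

\begin{lemma}\label{lem:width}
Suppose that the events of Lemmas~\ref{lem:conf} and~\ref{lem:count} hold, and that $W_t(x)\le D$ for all $t$ and $x$. (One can always take $D=S$.) Then
\[
\sum_tW_t(x_0)=\order\big(HS\sqrt{AT}\,\iota+(H+D)S^2A\,\iota^2\big).
\]
\end{lemma}

\begin{proof}
Drop $t$ and let $\epsilon=2\,\conf$, so that $|\Ph-P|\le\epsilon$ for all $\Ph\in\calP$. Fix $x\in X_h$. Only states $z$ in later layers contribute to $W(x)$, and for them
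\[
q^{\Ph}(z|x)-q(z|x)=\sum_a\pi(a|x)\Big[(\Ph-P)\,q(z|\cdot)+\Ph\big(q^{\Ph}(z|\cdot)-q(z|\cdot)\big)\Big](x,a).
\]
Take absolute values, use $\Ph\le P+\epsilon$, maximize over $\Ph$, and sum over $z$. As $\sum_zq(z|y)\le H$, we get
\begin{equation}\label{eq:rec}
W(x)\le\sum_a\pi(a|x)\big[H\,\epsilon\ind+\epsilon W+PW\big](x,a),
\end{equation}
where $\ind$ is the constant function.

To bound $\epsilon$, let $\lambda\in(0,1]$. The AM--GM inequality and $\Pb\le P+\conf$ give $\conf\le\frac\lambda4(P+\conf)+\frac{26\iota}{\lambda n}$, and hence $\epsilon\le\lambda P+\frac{70\iota}{\lambda n}$. Take $\lambda=\mu\lambda_h$, where $\lambda_h=|X_{h+1}|/S$ and $\mu\in(0,1]$. For every $f\ge0$ on $X_{h+1}$, it follows that
\begin{equation}\label{eq:eps}
\epsilon f(x,a)\le\mu\lambda_h\,Pf(x,a)+\frac{70S\iota}{\mu\,n(x,a)}\max f.
\end{equation}
Apply this in \eqref{eq:rec}, to $f=\ind$ with a general $\mu$ and to $f=W$ with $\mu=1$:
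\[
W(x)\le\sum_a\pi(a|x)\left[H\mu\lambda_h+\frac{70S\iota\,(H/\mu+D)}{n(x,a)}+(1+\lambda_h)\,PW(x,a)\right].
\]
We have $W(x_H)=0$, $\sum_h\lambda_h\le1$ and $\prod_h(1+\lambda_h)\le e$. Unrolling from $x_0$ thus gives
\[
W_t(x_0)\le e\big(H\mu+70S\iota\,(H/\mu+D)R_t\big).
\]
Sum over $t$, apply Lemma~\ref{lem:count}, and choose $\mu=\min\{1,S\iota\sqrt{A/T}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\calP_t$ constrains each row separately, so a single $\Ph_t\in\calP_t$ attains all the maxima defining $B_t$. Unrolling the definition of $U_t$ and using $(1+1/H)^H\le e$,
\begin{equation}\label{eq:unroll}
U_t(x_0)\le e\sum_xq_t^{\Ph_t}(x)b_t(x).
\end{equation}
Since $q_t^{\Ph_t}(x,a)\le\qu_t(x,a)$,
\begin{equation}\label{eq:cost}
\sum_xq_t^{\Ph_t}(x)b_t(x)\le H\sum_{x,a}\big(3\gamma+\qu_t(x,a)-\ql_t(x,a)\big)\le3\gamma HSA+2HW_t(x_0).
\end{equation}
By Lemma~\ref{lem:drift}, Lemma~\ref{lem:key} applies with $E_t=\{P\in\calP_t\}$. With probability at least $1-5\delta$, its event holds together with those of Lemmas~\ref{lem:conf} and~\ref{lem:count}, and then
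\[
\Reg\le\frac{2H\iota}\eta+6e\,\eta H^2SAT+2eH\sum_tW_t(x_0).
\]
The first two terms are $\order(H^4\iota+H^{3/2}\sqrt{SAT}\,\iota)$. Lemma~\ref{lem:width} with $D=S$ bounds the third.
\end{proof}

\section{Details Omitted in Section~\ref{sec:add}}\label{app:add}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\calA=\{0,1\}$. Let $X_2$ be the disjoint union of $Y$ and $Y'$, and let each of $X_1,Y,Y',X_3$ have $m$ states. Whatever the action, the next state is uniform on $X_1$, then on $Y$, then on $X_3$. In particular, $Y'$ is never visited. Set $\ell_t(z,a)=a$ for $z\in X_3$, and let all other losses be zero. Take $T=\lfloor m^{7/3}/4\rfloor$ and $\theta=m^2/T$, with $m$ large enough that $\theta\le1/2$.

With probability tending to one, $P\in\calP_t$ for all $t$ (Lemma~\ref{lem:conf}) and every state of $X_1\cup X_3$ is visited at most $2T/m$ times (by the Chernoff bound, this fails with probability at most $2me^{-T/(3m)}$). Assume both. Then $\conf_t\ge2m/T=2\theta/m$ on all rows leaving $X_1$.

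Fix $z\in X_3$ and let $u$ be uniform on $Y'$. Modify $P$ by sending all of $Y'$ to $z$, and by replacing each row leaving $X_1$ with $(1-\theta)\Pb_t+\theta u$, or with $u$ if $N_t=0$ for that row. Rows with $N_t=0$ are unconstrained. The other modified rows differ from $\Pb_t$ entrywise by
\[
\theta|u-\Pb_t|\le\theta\big(|u-P|+\conf_t\big)=\theta/m+\theta\,\conf_t\le\conf_t.
\]
The modified transition therefore lies in $\calP_t$, which shows that $\qu_t(z,1)\ge\theta\pi_t(1|z)$.

At $z$, the bonus is the same for both actions and $\Qh_t(z,0)=0$. Thus $\pi_t(1|z)=1/(1+e^{G_t})$ with $G_t=\eta\sum_{\tau<t}\Qh_\tau(z,1)$. If $\pi_\tau(1|z)\ge1/4$ for all $\tau<t$, then
\[
G_t\le\frac1{\sqrt{mT}}\cdot\frac{2T}m\cdot\frac4\theta=\frac{8T^{3/2}}{m^{7/2}}\le1,
\]
so $\pi_t(1|z)\ge1/(1+e)>1/4$. By induction, this holds for all $t$ and all $z\in X_3$. Always playing action $0$ has zero loss, so $\Reg\ge T/4$.
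\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
Write $q_t^\circ=q_t^{P^\circ}$. The truncated estimator has mean $q_t^\circ Q_t/(\qu_t+\gamma)$, and $\ql_t\le q_t^\circ\le\qu_t$ when $P\in\calP_t$. So the proof of Lemma~\ref{lem:drift} applies with $q^\circ$ in place of $q$. We may therefore again work on the events of Lemmas~\ref{lem:key}, \ref{lem:conf} and~\ref{lem:count}.

Define $W_t^\circ$ as in \eqref{eq:W}, with $\Ph^\circ$ and $P^\circ$ in place of $\Ph$ and $P$. It satisfies \eqref{eq:rec} with the sum restricted to known pairs. For these pairs, \eqref{eq:eps} with $\mu=1$ gives $\epsilon\ind\le\lambda_h+1/H$. Hence
\[
H+\max_{X_h}W_t^\circ\le\Big(1+\lambda_h+\frac1H\Big)\Big(H+\max_{X_{h+1}}W_t^\circ\Big),
\]
and so $W_t^\circ\le e^2H$. The proof of Lemma~\ref{lem:width}, from \eqref{eq:rec} onward, now applies to $W_t^\circ$ with $D=e^2H$.

It remains to pay for the occupancy removed by the truncation. Episode $t$ plays an unknown pair with probability at most $\sum_{x,a}q_t(x,a)\ind\{n_t(x,a)<70HS\iota\}\le70HS\iota R_t$. Both $q_t^{\Ph_t}$ and $q_t$ sum to $H$ over states, so
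\[
\sum_x\big(q_t^{\Ph_t}(x)-q_t^{\Ph_t^\circ}(x)\big)
\le\sum_x\big(q_t(x)-q_t^\circ(x)\big)+W_t^\circ(x_0)
\le70H^2S\iota R_t+W_t^\circ(x_0).
\]
Inequality \eqref{eq:unroll} is unchanged, and \eqref{eq:cost} holds with $\Ph_t^\circ$ and $W_t^\circ$. Using $b_t\le3H$ on the removed occupancy,
\[
U_t(x_0)\le eH\big(3\gamma SA+5W_t^\circ(x_0)+210H^2S\iota R_t\big).
\]
Lemma~\ref{lem:key} and $H<S$ now give $\Reg=\order(H^2S\sqrt{AT}\,\iota+H^3S^2A\,\iota^2)$. We also have $\Reg\le HT$. The smaller of $HT$ and $H^3S^2A\,\iota^2$ is at most their geometric mean, $H^2S\sqrt{AT}\,\iota$, which completes the proof.
\end{proof}

\end{document}
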